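\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bel}{\mathbf{B}}
\newcommand{\conf}{\mathbf{Conf}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\act}[1]{\mathit{#1}}

\title{On the Role of Dimension in Verifying Belief Programs\\ for Landmark Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Lakemeyer gave a procedure for verifying belief programs over a bounded horizon. It does not cover their question whether a noisy robot almost surely comes to believe that it has found the coffee. We study such questions on the infinite lattice $\Z^d$. All moves are noisy, sensors have finite range and can miss, and tests are local, meaning that they cannot tell very diffuse beliefs apart. The robot may believe that it senses one cell without fail; its other sensors are read boundedly often between moves.

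If every sighting makes the robot certain of its position and $d\ge2$, almost-sure verification is decidable. This holds for LTL properties of deterministic programs and for deterministic B\"uchi properties of arbitrary programs, even if the robot's action model is wrong. For $d=1$ both problems are undecidable. If sightings may be ambiguous and all sensors are believed fallible, LTL probabilities can be approximated exactly when $d\ge3$. The positive results rest on a bound for random walks: for $d\ge2$, after $t$ moves without a sighting, no cell has degree of belief above $Ct^{-d/2}$, however the robot has been steered.
\end{abstract}

\section{Introduction}

Belief programs \cite{BL15} control agents with noisy effectors and sensors by means of tests on degrees of belief. Liu and Lakemeyer \cite{LL22} proved that verifying them is undecidable in general and decidable for properties with a bounded horizon. Their running example is a robot that searches an unbounded line for coffee. One of the two properties they want to check lies outside their decidable case:
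\begin{quote}
\textbf{P2}: with probability one, the robot eventually becomes certain that it is at the coffee.
\end{quote}

To see the difficulty, put the robot in the plane, with position $h$ and the coffee at $g=(2,0)$, and run the program of Table~\ref{tab:prog}. Each move blurs the robot's belief. Each negative reading of $\act{sencfe}$ removes some mass and scales up the rest. The program generates infinitely many beliefs, with supports of unbounded size. To settle \textbf{P2} we must know whether the test in line~2 can keep succeeding, because every success pushes the robot east.

\begin{table}[ht]
\centering
\begin{tabular}{|l|}
\hline
1 \textbf{while} $\bel(h=g)<1$ \textbf{do}\\
2 \quad \textbf{if} $\bel(h=(1,0))\ge0.3$ \textbf{then} $\act{east}$\\
3 \quad \textbf{else} $\act{east};\act{north};\act{west};\act{south}$ \textbf{endIf};\\
4 \quad $\act{sencfe}$\\
5 \textbf{endWhile}\\
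\hline
\end{tabular}
\caption{Searching for coffee in the plane.}
\label{tab:prog}
\end{table}

We show that, for the programs defined below, negative readings cannot localize a robot in two or more dimensions. After a computable number of moves without a sighting, its belief is diffuse, and it stays diffuse until the next sighting. This leads to decision procedures for unbounded properties such as \textbf{P2}, provided that tests are local and sightings are unambiguous. The procedures evaluate tests exactly. They allow infinitely many initial worlds and a real action model that differs from the believed one.

One might expect the line to be the easiest case. In fact negative readings can confine the belief there, and the same verification problems are undecidable. A second threshold, between dimensions two and three, governs approximation when sightings are ambiguous.

Sections~\ref{sec:found} and~\ref{sec:frame} define domains, programs and properties. They also describe two departures from the semantics of \cite{LL22}, which concern policies and readings believed impossible. Section~\ref{sec:undec} gives the undecidability results and Section~\ref{sec:dec} the algorithms. Sections~\ref{sec:rel} and~\ref{sec:concl} discuss earlier work and open questions.

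\section{Foundations}\label{sec:found}

We work directly with the distributions that a basic action theory specifies. There is one fluent $h$, ranging over the \emph{cells} of $\Z^d$. All given probabilities are rational, and $\|x\|$ is the maximum norm. For a finite measure $\nu$ on $\Z^d$, we write $|\nu|$ for its total mass and $\|\nu\|_\infty$ for its largest atom.

\subsection{Landmark Domains}

A finitely supported distribution on $\Z^d$ is \emph{slipping} if the differences between points of its support generate the group $\Z^d$. Its support then has at least $d+1$ points.

\begin{definition}
A \emph{landmark domain} consists of the following.
\begin{enumerate}
\item Finitely many \emph{moves} $a$. Each adds an independent, unobserved random vector to $h$. Its real law $\mu_a$ and its believed law $\mu'_a$ are both slipping.
\item Finitely many \emph{sensors} $s$, which leave $h$ unchanged. Each has finitely many readings $o$, with real likelihoods $L_s(o\mid x)$ and believed likelihoods $L'_s(o\mid x)$. The reading $0$ is the \emph{blank} and all others are \emph{sightings}. Every sighting is believed possible at some cell.
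\item A finite set $\Lambda$ of cells, outside which $L_s(0\mid x)=L'_s(0\mid x)=1$, and a cell $g\in\Lambda$.
\item A finitely supported initial belief, and a nonempty set $X_0$ of real initial positions, given in Presburger arithmetic.
\end{enumerate}
Real sensors can always miss: $L_s(0\mid x)>0$ for all $x$. In the believed model, each sensor is either \emph{fallible}, meaning that $L'_s(0\mid x)>0$ for all $x$, or a \emph{detector}, which returns $1$ at $g$ and $0$ elsewhere.

The domain is \emph{unambiguous} if every sighting is believed possible at exactly one cell.
\end{definition}

There is also an action $\act{nil}$, which does nothing and is neither a move nor a sensor.

\begin{example}\label{ex:coffee}
With integer positions and finitely many values of the parameter $x$, the coffee robot of \cite{LL22} is an unambiguous domain with $d=1$ and $g=2$. The move $\act{east}(x)$ adds $x$ or $x-1$ with equal probability. The sensor $\act{sencfe}$ is believed to be a detector. In reality it returns $1$ with probability $0.8$ at cell $2$, with probability $0.1$ at cells $1$ and $3$, and never elsewhere. The initial belief is uniform on $\{0,1\}$, and $X_0=\{x:x\le0\}$.
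\end{example}

\subsection{Progression of Beliefs}

A move $a$ turns the belief $b$ into the convolution $b*\mu'_a$. A reading $o$ of $s$ multiplies $b$ by $L'_s(o\mid\cdot)$, and the result is normalized.

Since the believed model may be wrong, a reading may have believed probability zero. In \cite{LL22} the epistemic state then becomes empty. We instead let the robot trust such a sighting, so that its new belief is proportional to $L'_s(o\mid\cdot)$, much as in sensor resetting \cite{LV00}. It ignores a blank of believed probability zero. No reading of believed probability zero occurs in our undecidability proofs.

\section{The Framework}\label{sec:frame}

\subsection{Belief Programs}

The term $\bel(h=x)$ denotes $b(x)$. For a finite set $F$, the term $\bel(h\in F)$ is the corresponding sum. For rational $\rho>0$, the confidence $\conf(h,\rho)$ is the mass of $b$ within distance $\rho$ of its mean. It is at most $(2\rho+1)^d\|b\|_\infty$.

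\begin{definition}
A \emph{test} is a first-order formula of real arithmetic in finitely many terms $\bel(h=x)$ and $\conf(h,\rho)$, with fixed $x$ and $\rho$. It is \emph{local} if, for some $\eta>0$, it has the same truth value for all values of these terms in $[0,\eta]$. This is its \emph{default} value.
\end{definition}

By Tarski's theorem \cite{T51}, locality is decidable, and $\eta$ and the default value are computable. Local tests are closed under Boolean operations. They include the \emph{threshold tests}, which compare $\bel(h\in F)$ with a positive constant, and both tests of the coffee program in \cite{LL22}. They do not include $\bel(h=g)>0$ or tests on the expectation of $h$. Some restriction is needed: in the plane, the two coordinates of the expectation can serve directly as the counters of a two-counter machine.

As in \cite{LL22}, we represent a program by a finite graph with an initial node. Each edge carries a test and an action, and is \emph{enabled} when its test holds. Termination and failure lead to a node with a $\act{nil}$ loop, so some edge is always enabled. The program is \emph{deterministic} if exactly one edge is always enabled.

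\begin{definition}
A \emph{landmark program} is a program over a landmark domain in which all tests are local and every cycle that uses a fallible sensor also contains a move.
\end{definition}

Thus, between two moves, the number of readings of fallible sensors is at most the number $r$ of edges. Detectors may be read any number of times.

\subsection{Temporal Properties of Programs}

A \emph{history} is a sequence of edges together with the readings obtained. A \emph{policy} $\sigma$ picks an enabled edge after each history. This is the usual notion for partially observable Markov decision processes (POMDPs). The policies of \cite{LL22} see only the current knowledge base. A deterministic program leaves no choice to make.

A \emph{trace formula} $\Psi$ is an LTL formula whose atoms are local tests. It is evaluated on the sequence of beliefs. We write $\Pr^\sigma_x(\Psi)$ for its probability under the real model, from the real initial position $x$.

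\begin{definition}[Verification problem]
A program satisfies $\PP_I[\Psi]$ if $\Pr^\sigma_x(\Psi)\in I$ for all $x\in X_0$ and all policies $\sigma$.
\end{definition}

Property \textbf{P2} is $\PP_{=1}[\F\,\bel(h=g)=1]$. We do not consider nested $\PP$ operators.

\section{Undecidability}\label{sec:undec}

Table~\ref{tab:res} summarizes the results. This section proves its negative entries, using the undecidability of halting for two-counter machines and for machines with a queue \cite{M67}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|c|c|c|}
\hline
\# & Domain & Question & $d=1$ & $d=2$ & $d\ge3$\\
\hline
1 & unambiguous & probability one & No & Yes & Yes\\
2 & no detector & probability one & No & No & No\\
3 & no detector & approximate probability & No & No & Yes\\
\hline
\end{tabular}
\caption{Decidability for landmark programs. Row 1 concerns LTL for deterministic programs and deterministic B\"uchi properties for arbitrary programs. Rows 2 and 3 allow ambiguous sightings.}
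\label{tab:res}
\end{table}

\begin{theorem}\label{thm:line}
The following are undecidable for landmark programs over unambiguous domains with $d=1$:
\begin{enumerate}
\item[(i)] property \textbf{P2}, for deterministic programs over one fixed domain, with polynomial tests of degree at most three;
\item[(ii)] properties $\PP_{=1}[\G\neg\beta]$, for nondeterministic programs, with Boolean combinations of threshold tests only.
\end{enumerate}
\end{theorem}

\begin{proof}
Both domains extend Example~\ref{ex:coffee}. Both programs stop at the first sighting, which they recognize because the belief becomes a point mass.

(i) For $c\in\{1,2,3\}$, let the move $\act{step}_c$ add $1$ with probability $c/(1+c)$ and $0$ otherwise, in both models. Encode a belief on $\{-2,\dots,1\}$ by
\[
v(z)=1+e_1z+e_2z^2+e_3z^3,\qquad e_j=b(j-2)/b(-2).
\]
Executing $\act{east}(0)$ twice gives $v=(1+z)^3$. The sequence $U_c=(\act{step}_c;\act{sencfe})$, with a blank reading, multiplies $v$ by $1+cz$ modulo $z^4$. So until the first sighting
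\[
v=(1+z)^{n_1}(1+2z)^{n_2}(1+3z)^{n_3}\bmod z^4,
\]
and $U_c$ increments $n_c$. By Newton's identities, the numbers $p_j=n_1+2^jn_2+3^jn_3$ satisfy
\[
p_1=e_1,\qquad p_2=e_1^2-2e_2,\qquad p_3=e_1^3-3e_1e_2+3e_3.
\]
The linear map from $(n_c)$ to $(p_j)$ is invertible. After multiplication by $b(-2)^3$, each of $n_1=n_3$ and $n_2=n_3$ is therefore a cubic equation in degrees of belief. Conjoining it with $\bel(-2\le h\le1)=1$ gives a local test.

The program first reaches $n_1=n_2=n_3=3$. It then simulates a two-counter machine with counters $n_1-n_3$ and $n_2-n_3$. The first counter is incremented by $U_1$ and decremented by $U_2;U_3$. The second is incremented by $U_2$ and decremented by $U_1;U_3$. If the machine halts, the program repeats $\act{east}(1);\act{sencfe};\act{east}(0)$.

In this last loop, the real positions at which the robot senses form a lazy simple random walk. A sighting then occurs almost surely, so \textbf{P2} holds. If the machine does not halt, every move of the simulation advances with probability at least $1/2$ and never retreats. Almost surely only finitely many readings are taken in $\{1,2,3\}$. With positive probability they are all blank, and \textbf{P2} fails.

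(ii) The move $\act{east}(0)$ gives a belief with support $\{-1,0,1\}$. Write it, up to normalization, as $(1,u,w)$. We can \emph{scale} these weights by any three positive rationals. To do so, add a sensor, the same in both models, whose blank likelihoods at the three cells are proportional to those numbers and smaller than $1$, and which otherwise reports the cell.

With blank readings, scaling by $(1,\alpha,\alpha')$ and then executing $\act{east}(1);\act{sencfe}$ gives $(1,\,1+\alpha u,\,\alpha u+\alpha'w)$. With a second scaling we can realize
\[
(u,w)\mapsto(au+c,\ a'w+(a-a')u)
\]
for any rationals $c>0$ and $a>a'>0$. In the coordinates $u$ and $y=u-w$, this map is $(u,y)\mapsto(au+c,\ a'y+c)$.

Take a queue automaton whose symbols are nonzero digits in a base $m$ that is a perfect square. Its queue initially holds the digit $1$. Each transition removes one digit and appends at most three. It is undecidable whether the queue can become empty. Pad each appended word with zeros to length three, and add at every state a loop that removes $0$ and appends $000$. The question is now whether the queue can come to hold only zeros.

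Consider a path of $n$ transitions from the initial state, labelled with the removed word $R$ and the appended word $W$. It is a run ending in a queue of zeros iff $1W=R\,0^{2n+1}$. Indeed, the $i$th digit of $1W$ is written before the $i$th transition. The condition is equivalent to $0.R=0.1W$ in base $m$.

Fix $a=m^{-1/2}$ and $a'=a^3$. Put $u_*=1/(1-a)$ and $y_*=1/(1-a')$, and scale the initial weights so that $(u,y)=(u_*,y_*)$. For a small rational $\delta>0$, let $\xi=(u-u_*)/\delta$ and $\zeta=(y-y_*)/\delta$. Applying the map twice, with $c=1+\delta\gamma_1$ and then $c=1+\delta\gamma_2$, gives
\[
\xi\mapsto \xi/m+a\gamma_1+\gamma_2,\qquad
\zeta\mapsto\zeta/m^3+a'\gamma_1+\gamma_2.
\]
Since $a\ne a'$, for each transition we can choose $\gamma_1,\gamma_2$ so as to prepend its removed digit to $\xi$ and its appended digits to $\zeta$. We take $\delta$ small enough that every $c$ is positive.

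The program guesses a path backwards, ending at the initial state. It obtains $\xi=0.R$ and $\zeta=0.W$. The equation $\xi=(1+\zeta)/m$ reads $(m-1)u+w=K$, where $K=mu_*-y_*+\delta>0$. After scaling by $(K,m-1,1)$ it becomes $\bel(h=-1)=1/2$. If this test holds, the program executes $\act{east}(-9)$. In either case it then stops.

Let $\beta$ be $\bel(-11\le h\le-8)=1$. Every finite sequence of blanks has positive real probability. So some policy reaches $\beta$ with positive probability iff the queue can become empty.
\end{proof}

Ambiguous sightings can store counters in any dimension. In dimensions one and two, recurrence also lets the robot retry a failed computation.

\begin{theorem}\label{thm:amb}
For each $d\ge1$ there are a landmark domain without detectors and a threshold test $\beta$ with the following property. From a two-counter machine one can construct a deterministic landmark program with threshold tests in which the probability of $\F\beta$ is zero if the machine does not halt and positive if it halts. For $d\le2$ it is one if the machine halts.
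\end{theorem}

\begin{proof}
The real and believed models agree, and the robot knows that it starts at $0$. Let $\mathbf e$ be a unit coordinate vector and $Q=\{-1,0,1\}^d$. Let $X$ consist of the four cells $x_{ij}=3(1+i+2j)\mathbf e$, for $i,j\in\{0,1\}$. The moves $\act{jitter}$, $\act{jump}$ and $\act{leave}$ are uniform on $Q$, $\{-12,\dots,12\}^d$ and $20\mathbf e+Q$, respectively.

The sensor $\act{home}$ returns $1$ with probability $1/2$ at cell $0$. For $I\subseteq X$, the sensor $s_I$ returns $1$ with probability $1/4$ on $I$ and $1/2$ on $X\setminus I$. All other readings are blank.

An attempt begins by repeating $\act{jitter};\act{home}$ until $\bel(h=0)=1$. It continues with $\act{jump};s_\emptyset$, where a sighting makes the belief uniform on $X$. From then on, $\act{jitter};s_I$ with a sighting halves the relative weights of the cells in $I$, because $\act{jitter}$ cannot connect two distinct cells of $X$. The test $\bel(h\in X)=1$ recognizes these sightings. A blank starts a new attempt.

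Represent counters $n_1,n_2$ by weights $b(x_{ij})\propto2^{-in_1-jn_2}$. The set $I=\{x_{10},x_{11}\}$ increments $n_1$ and its complement decrements it. Moreover, $n_1=0$ iff $\bel(h\in I)\ge1/2$. The other counter is symmetric. If the machine halts, the program executes $\act{leave}$ and stops.

Let $\beta$ be $\bel(h\in X+20\mathbf e+Q)=1$. It holds after $\act{leave}$. It does not hold earlier, since until then the belief has mass on $X\cup\{0\}$. If the machine halts, every simulation started from cell $0$ succeeds with the same positive probability. For $d\le2$ the $\act{jitter}$ walk is recurrent, so each search for cell $0$ ends almost surely, and almost surely some attempt succeeds.
\end{proof}

\section{The Decidable Cases}\label{sec:dec}

We first bound what a robot can learn from blanks. We then replace its beliefs by a finite automaton and analyze the random walk that remains.

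\subsection{Blank Readings Cannot Localize the Robot}

Fix a finite set $\mathcal M$ of slipping laws, and let $p$ be their least positive probability. The next lemma is the classical local limit theorem; see \cite{LaLi10}. We recall the proof because we need computable constants for steps with different laws.

\begin{lemma}\label{lem:llt}
One can compute $C_0$, and for each integer $R\ge1$ numbers $c_R\in(0,1)$ and $t_R$, such that every convolution $P$ of $t\ge1$ laws from $\mathcal M$ satisfies:
\begin{enumerate}
\item[(a)] $\|P\|_\infty\le C_0t^{-d/2}$;
\item[(b)] $P(y)\ge c_Rt^{-d/2}$ if $t\ge t_R$ and the cell $y$ is within distance $R\sqrt t$ of the mean of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu\in\mathcal M$. For some $j$, which can be found by search, every unit coordinate vector is a sum of $j$ differences of support points. For $\theta\in[-\pi,\pi]^d$ the Fourier transform then satisfies
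\[
|\hat\mu(\theta)|^{2j}\le1-p^{2j}\sum_i(1-\cos\theta_i).
\]
Let $\hat\gamma$ be the transform of the Gaussian with the same mean and covariance as $\mu$. This covariance is positive definite. For computable $c,C>0$, both $|\hat\mu|$ and $|\hat\gamma|$ are at most $e^{-c\|\theta\|^2}$ on the cube, and Taylor's theorem gives $|\hat\mu-\hat\gamma|\le C\|\theta\|^3$.

By telescoping, the corresponding products of $t$ transforms differ by at most $Ct\|\theta\|^3e^{-c(t-1)\|\theta\|^2}$. The integral of the Gaussian product outside the cube is exponentially small. By Fourier inversion, $P$ differs pointwise by $O(t^{-(d+1)/2})$ from the Gaussian density with the same mean and covariance. The eigenvalues of that covariance lie between computable positive multiples of $t$. Both claims follow.
\end{proof}

Fix an integer $k\ge1$ and a rational $\lambda\in(0,1]$. A \emph{mask} is a function $f:\Z^d\to[0,1]$ that is below $1$ at no more than $k$ cells and below $\lambda$ at no more than one cell. It describes the blanks received between two moves. The masked cells may change arbitrarily over time.

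\begin{theorem}\label{thm:spread}
Let $d\ge2$. From $\mathcal M$, $k$ and $\lambda$ one can compute a constant $C$ with the following property. Let $\nu_0$ be a probability distribution on $\Z^d$, and let
\[
\nu_t=f_t\cdot(\nu_{t-1}*\mu_t)
\]
for any laws $\mu_t\in\mathcal M$ and any masks $f_t$. Then, for all $t\ge1$,
\[
|\nu_t|>0\qquad\text{and}\qquad\|\nu_t\|_\infty\le Ct^{-d/2}\,|\nu_t|.
\]
\end{theorem}

By Lemma~\ref{lem:llt}(b), the exponent is optimal even without masks. The statement is false for $d=1$, as the proof of Theorem~\ref{thm:line} shows. The delicate case is $d=2$. There $|\nu_t|$ can tend to zero, so Lemma~\ref{lem:llt}(a) does not control the normalized belief. We will show that, despite this, a fixed fraction of the mass survives each doubling of time.

Call a nonzero measure $\tau$ \emph{$s$-flat} if $\|\tau\|_\infty\le|\tau|/(2ks)$.

\begin{lemma}\label{lem:flat}
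In the setting of Theorem~\ref{thm:spread}, one can compute an integer $s_0\ge1$ and $c\in(0,1)$ such that the following holds for all integers $s\ge s_0$ and $u\ge0$. If $\tau\le\nu_u$ is $s$-flat, then there is a $2s$-flat $\tau'\le\nu_{u+s}$ with $|\tau'|\ge c|\tau|$.
\end{lemma}

\begin{proof}
Take $R=8k$, an integer $s_0\ge\max(1,t_R)$, and $c=c_R/2$. Let $P=\mu_{u+1}*\dots*\mu_{u+s}$, and let $Y$ be the set of cells within distance $R\sqrt s$ of its mean. Since $d\ge2$,
\[
|Y|\ge8ks^{d/2}\ge8ks.
\]
By Lemma~\ref{lem:llt}(b), $|Y|P(y)\ge c_R$ for all $y\in Y$.

Define a law $Q$ on paths of $s$ steps as follows. Draw the starting cell from $\tau/|\tau|$. Independently, draw $y$ uniformly from $Y$, and draw the steps from their original law conditioned on having sum $y$. For a path $\pi$ with start $x$ and steps $z_1,\dots,z_s$, we obtain
\begin{equation}\label{eq:dom}
c_R|\tau|\,Q(\pi)\le\tau(x)\prod_{i=1}^s\mu_{u+i}(z_i).
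\end{equation}

Under $Q$ the start is independent of the steps. So at each time the path occupies any given cell with probability at most $1/(2ks)$. Let $A$ be the event that $f_{u+i}=1$ at the position after step $i$, for all $1\le i\le s$. A union bound gives $Q(A)\ge1/2$. Put
\[
\tau'(x')=c_R|\tau|\;Q(A\text{ and the path ends at }x').
\]
The masks do not affect paths in $A$, so \eqref{eq:dom} gives $\tau'\le\nu_{u+s}$. Also $|\tau'|\ge c_R|\tau|/2=c|\tau|$. The endpoint is the start plus an independent uniform element of $Y$. Hence
\[
\|\tau'\|_\infty\le\frac{c_R|\tau|}{|Y|}\le\frac{|\tau'|}{4ks}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
The claims are preserved under mixtures, so assume that $\nu_0$ is a point mass. The mass $m(t)=|\nu_t|$ is nonincreasing. Since masks only remove mass, Lemma~\ref{lem:llt}(a) gives
\begin{equation}\label{eq:atom}
\|\nu_t\|_\infty\le C_0(t-u)^{-d/2}\,m(u)\qquad(u<t).
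\end{equation}
If $\tau\le\nu_u$ is $s$-flat and $s\ge s_0$, then $i$ applications of Lemma~\ref{lem:flat} give
\begin{equation}\label{eq:iter}
m\bigl(u+(2^i-1)s\bigr)\ge c^i|\tau|.
\end{equation}
Put $F_n=c^{-n}m(2^n)$ for $n\ge0$.

\emph{A lower bound on $F_n$.} Let $S_0$ be the support of $\nu_0$. Obtain $S_t$ from $S_{t-1}+\operatorname{supp}\mu_t$ by removing the cell where $f_t<\lambda$, if there is one. Then $\nu_t\ge(\lambda p)^t$ on $S_t$. Nonempty finite subsets of $\Z^d$ satisfy $|S+T|\ge|S|+|T|-1$, and each $\mu_t$ has at least three support points. Hence $|S_t|\ge t+1$, and in particular $m(t)>0$.

Let $u_0=2ks_0$ and $a_0=(\lambda p)^{u_0}$. The measure with value $a_0$ on each cell of $S_{u_0}$ is $s_0$-flat and lies below $\nu_{u_0}$. Since $u_0+(2^n-1)s_0\ge2^n$, inequality \eqref{eq:iter} gives $F_n\ge a_0$ for all $n$.

\emph{$F_n$ stays close to its running maximum.} Choose integers $\ell\ge1$ and $j_0$ with $2^\ell\ge4kC_0/c$ and $2^{j_0-\ell}\ge s_0$. Put $\kappa=\min(c^\ell,a_0c^{j_0})$. We claim that
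\begin{equation}\label{eq:max}
F_n\ge\kappa\max_{0\le j\le n}F_j.
\end{equation}
Let $j$ attain the maximum. If $j<j_0$, then $F_j\le c^{-j_0}$, and the claim follows from $F_n\ge a_0$.

Otherwise $F_j\ge F_{j-1}$, that is, $m(2^j)\ge c\,m(2^{j-1})$. By \eqref{eq:atom} and $d\ge2$,
\[
\|\nu_{2^j}\|_\infty\le\frac{C_0\,m(2^j)}{c\,2^{j-1}}\le\frac{m(2^j)}{2k\,2^{j-\ell}}.
\]
So the whole measure $\nu_{2^j}$ is $2^{j-\ell}$-flat. Apply \eqref{eq:iter} to it with $i=n-j+\ell$. The time reached is $2^j+2^n-2^{j-\ell}\ge2^n$. Thus $m(2^n)\ge c^{n-j+\ell}m(2^j)$, which says $F_n\ge c^\ell F_j$. This proves \eqref{eq:max}.

\emph{Conclusion.} Let $t\ge2$, and choose $n$ with $2^{n-1}\le t<2^n$. By \eqref{eq:max},
\[
m(t)\ge m(2^n)\ge\kappa c^2\,m(2^{n-2}).
\]
Now \eqref{eq:atom} with $u=2^{n-2}\le t/2$ gives the theorem for $C=\max\bigl(1,\,2^dC_0/(\kappa c^2)\bigr)$. The case $t=1$ is trivial.
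\end{proof}

\subsection{A Finite Abstraction of Beliefs}

\begin{lemma}\label{lem:control}
Let a landmark program with $d\ge2$ and a trace formula be given.
\begin{enumerate}
\item[(a)] One can compute $N$ such that all their tests have default values whenever at least $N$ moves have been made since the last sighting, or since the start if there has been none.
\item[(b)] If the domain is unambiguous, one can compute a finite deterministic automaton that reads the history and determines the current node and the truth value of every test.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\lambda_0$ be the least believed blank likelihood of a fallible sensor, or $1$ if there is no such sensor. The blanks received after a move, up to any point before the next move, multiply the belief by a mask with $k=|\Lambda|$ and $\lambda=\lambda_0^r$. The exceptional cell is $g$. Apply Theorem~\ref{thm:spread} to the belief just before the first move following the last sighting or the start. After $t$ moves, $\|b\|_\infty\le Ct^{-d/2}$. For $t$ beyond a computable $N$, all terms of all tests are below the relevant $\eta$.

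(b) Store the node and the number of moves since the last sighting, capped at $N$. While this number is below $N$, also store the exact belief. A sighting produces a point mass that does not depend on the previous belief, so these data can always be updated.

Only finitely many beliefs are stored. Each arises from the initial belief or a point mass in $\Lambda$ by fewer than $N$ moves, with at most $r$ fallible blanks between moves. A detector blank commutes with these blanks, and repeating it changes nothing.
\end{proof}

We call the states of this automaton \emph{control states}. Its transitions for enabled edges without a sighting form the \emph{blank graph}. A \emph{configuration} is a control state together with a real position. Immediately after a sighting the position lies in $\Lambda$, so there are finitely many \emph{sighting configurations}.

Real sensors can always miss. Hence a path of the blank graph can lead from $x$ to $x'$ with positive probability iff $x'-x$ is a sum of support vectors of its moves, one for each move. By Parikh's theorem \cite{P66}, this relation is effectively Presburger definable for any regular set of paths. We call it \emph{blank reachability}.

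\subsection{Unbounded Properties}

It remains to determine when the robot can be lost forever. A \emph{schedule} is an infinite sequence of actions, executed regardless of the readings. After any history, a policy follows a fixed schedule until the next sighting.

The \emph{drift} of a finite action sequence is the sum of the real means of its moves. A sensor is \emph{live} if it can really produce a sighting somewhere. A finite sequence is \emph{transient} if it contains a move and at least one of the following holds: $d\ge3$, its drift is nonzero, or it has no live sensor.

\begin{lemma}\label{lem:rec}
The following hold from every real position.
\begin{enumerate}
\item[(a)] If $v$ is transient, then under the schedule $uv^\omega$ there is no sighting with positive probability. The probability of a sighting after more than $n$ moves tends to zero at a computable rate.
\item[(b)] Let $d=2$. Suppose that a schedule has infinitely many moves, that its prefixes have bounded drift, and that it makes boundedly many moves in any stretch without a live sensor. Then a sighting occurs almost surely.
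\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is clear if $v$ has no live sensor. Otherwise, the probabilities of being in $\Lambda$ after $t$ moves are summable, with computable tails. This follows from Lemma~\ref{lem:llt}(a) if $d\ge3$, and from Hoeffding's inequality if the drift is nonzero. So almost surely only finitely many readings are taken in $\Lambda$, and each of them can be blank.

(b) Select readings of live sensors taken after $t_1<t_2<\cdots$ moves, with $t_1\ge1$ and bounded gaps. For each, fix a cell $y_i$ where a sighting is possible. Let $E_i$ be the event that the $i$th selected reading is a sighting at $y_i$. Lemma~\ref{lem:llt} gives $\Pr(E_i)\ge c_1/i$ for all large $i$, and
\[
\Pr(E_i)\le\frac{C_0}{i},\qquad\Pr(E_i\cap E_j)\le\frac{C_0^2}{i(j-i)}\quad(i<j).
\]
The constant $c_1>0$ depends only on the domain and the bound on the gaps. Since $\sum_i\Pr(E_i)$ diverges, the Kochen--Stone inequality \cite{KS64} applies:
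\[
\Pr(E_i\text{ infinitely often})\ge\limsup_n\frac{\bigl(\sum_{i\le n}\Pr(E_i)\bigr)^2}{\sum_{i,j\le n}\Pr(E_i\cap E_j)}\ge\frac{c_1^2}{2C_0^2}.
\]
The same bound holds from every position and for every suffix of the schedule. By L\'evy's zero-one law, there are almost surely infinitely many sightings.
\end{proof}

\begin{theorem}\label{thm:det}
For deterministic landmark programs over unambiguous domains with $d\ge2$, the properties $\PP_{=1}[\Psi]$ and $\PP_{>0}[\Psi]$ are decidable for every trace formula $\Psi$. For each given initial position, the probability of $\Psi$ is computable to any precision.
\end{theorem}

\begin{proof}
Include in the control state the state of a deterministic Rabin automaton for $\Psi$ \cite{BK08}. Observing the run at its sightings gives a finite Markov chain. Its states are the sighting configurations and two absorbing states. A transition to a sighting configuration is labelled with the set of Rabin states visited on the way. The absorbing states stand for accepted and rejected runs with no further sighting.

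Consider any configuration $(q,x)$. Whether a given labelled transition has positive probability from it is a Presburger condition on $x$, by blank reachability. The blank path from $q$ is eventually periodic, with schedule $uv^\omega$, and we can check whether it is accepted. The probability of no further sighting is determined as follows.
\begin{enumerate}
\item If $v$ is transient, it is positive and computable, by Lemma~\ref{lem:rec}(a).
\item If $v$ contains a move and is not transient, it is zero, by Lemma~\ref{lem:rec}(b).
\item If $v$ contains no move, it is the probability that $u$ gives only blanks and ends at a cell where no sensor of $v$ can give a sighting. This is a computable rational number, and its positivity is a Presburger condition on $x$.
\end{enumerate}

We can therefore compute the labelled graph of the finite chain. In a bottom strongly connected component, almost every run takes every transition infinitely often, so the labels determine acceptance. The graph thus tells us which states have acceptance probability $0$ and which have probability $1$.

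From an initial position $x$, the formula $\Psi$ has probability one iff every possible first transition leads to a state with probability one. It has positive probability iff some possible first transition leads to a state with positive probability. These are Presburger conditions on $x$, and we can decide whether they hold throughout $X_0$.

For the last claim, finite unrolling approximates each sighting transition probability from below. Their sum is computable by cases 1--3, so each of them is computable. Since the graph is known, the acceptance probabilities solve a known nonsingular linear system with computable coefficients.
\end{proof}

\begin{example}
In Table~\ref{tab:prog}, let every move add its intended unit vector and an error with support $\{-1,0,1\}^2$. Suppose that the real error law is the same for all moves, that $\act{sencfe}$ is a live detector, and that the robot believes it starts at the origin. By Lemma~\ref{lem:control}, the test in line~2 is eventually always false on the blank path. By Lemma~\ref{lem:rec}, \textbf{P2} holds iff the real error has mean zero, whatever the real initial position.
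\end{example}

We turn to nondeterministic programs. The formulas recognized by deterministic B\"uchi automata include $\F\beta$, $\G\beta$, $\beta\,\mathbf U\,\beta'$ and $\G(\beta\supset\F\beta')$.

\begin{theorem}\label{thm:nondet}
For landmark programs over unambiguous domains with $d\ge2$, the property $\PP_{=1}[\Psi]$ is decidable when $\Psi$ is given by a deterministic B\"uchi automaton over local tests. In particular, \textbf{P2} is decidable.
\end{theorem}

\begin{proof}
Include the B\"uchi state in the control state. Call a configuration \emph{reachable} if it occurs with positive probability for some policy and initial position. The reachable sighting configurations are found by a finite fixed-point computation using blank reachability. One more application gives a Presburger description of all reachable configurations. Let $H$ be the blank graph restricted to the reachable non-accepting control states.

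We can decide each of the following conditions.
\begin{enumerate}
\item[(A)] $H$ has a transient simple cycle.
\item[(B)] For some reachable $(q,x)$, the graph $H$ has a cycle through $q$ with no move and no sensor that can give a sighting at $x$.
\end{enumerate}
In either case a policy can reach the cycle and follow it forever with positive probability, so the property fails. Assume that neither condition holds.

Every simple cycle of $H$ with a move now has zero drift and a live sensor, and such cycles exist only if $d=2$. Decomposing paths into simple cycles shows that drift along paths of $H$ has a computable bound. So does the number of moves in a stretch without a live sensor.

It follows that almost no run ends in an infinite blank path of $H$. To see this, fix one of the countably many histories and a real position, and consider the schedule that follows. If it stays in $H$ and has infinitely many moves, Lemma~\ref{lem:rec}(b) applies. If it stays in $H$ and has finitely many, the robot comes to rest at some cell $x$. Since (B) fails, a sensor that can give a sighting at $x$ is then read infinitely often.

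\emph{Claim.} The property fails iff, from some reachable sighting configuration, some policy avoids all accepting states with probability one.

For the ``if'' direction, follow a history leading to that configuration and then switch to that policy. Conversely, suppose that the property fails. For some policy, initial position and $n$, the event $E$ of seeing no accepting state after step $n$ has positive probability. On almost every run in $E$, the conditional probability of $E$ given the past, including real positions, tends to one. Almost every such run also visits some sighting configuration infinitely often. From that configuration, the supremum over policies of the avoidance probability is therefore one.

The supremum is attained. Policies form a compact product of finite sets, and the avoidance probability is an infimum of continuous finite-horizon probabilities. This proves the claim.

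Avoidance with probability one means that no possible finite history reaches an accepting state. This is a safety game on pairs $(q,S)$, where $S$ is the set of really possible positions, initially a singleton in $\Lambda$. The policy chooses edges and its opponent chooses possible readings. A move adds its real support to $S$, and a blank leaves $S$ unchanged. A sighting keeps those cells of $S\cap\Lambda$ where it is possible.

By Lemma~\ref{lem:llt}(b) and the bound on drift, there is a computable $t_*$ such that $S\supseteq\Lambda$ at every point of a blank path in $H$ after $t_*$ moves. From then until the next sighting, no other information about $S$ is needed. The game thus reduces to a finite safety game, which we can solve.
\end{proof}

\subsection{Ambiguous Sightings in Higher Dimensions}

Theorem~\ref{thm:amb} rules out approximation for $d\le2$. In higher dimensions the robot cannot retry indefinitely.

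\begin{theorem}\label{thm:approx}
For landmark programs over domains with $d\ge3$ and no detector, and for every trace formula $\Psi$, the infimum and supremum of $\Pr^\sigma_x(\Psi)$ over all policies $\sigma$ and all $x\in X_0$ are computable to any precision.
\end{theorem}

\begin{proof}
At most $r$ readings are taken between moves. At any position they are all blank with probability at least some computable $\lambda_1>0$. Condition on the history and real position at the start or just after a sighting, and consider the schedule that follows.

Let $V$ be the number of $t\ge0$ for which the position after $t$ moves of this schedule lies in $\Lambda$. By Lemma~\ref{lem:llt}(a),
\[
\mathbb E V\le D:=1+C_0|\Lambda|\sum_{t\ge1}t^{-d/2}<\infty.
\]
By Jensen's inequality, there is no further sighting with probability at least $\mathbb E\lambda_1^V\ge\lambda_1^D$. The next sighting comes after more than $n$ moves with probability at most $\delta_n=C_0|\Lambda|\sum_{t>n}t^{-d/2}$.

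For every policy and initial position, a sighting after more than $jn$ moves therefore has probability at most
\[
(1-\lambda_1^D)^j+j\delta_n.
\]
Given $\varepsilon>0$, choose $j$ and then $n$ to make this at most $\varepsilon$, and put $T=jn$. Force all readings taken after more than $T$ moves to be blank. This changes each $\Pr^\sigma_x(\Psi)$ by at most $\varepsilon$.

By Lemma~\ref{lem:control}(a), all tests in the modified process have default values after $T+N$ moves. For fixed $x$ the process is thus a finite, fully observable MDP. Its state consists of the node and, during the first $T+N$ moves, the sequence of moves, sensors and readings so far. That sequence has bounded length. It determines both the robot's belief and the real conditional law of the next reading.

Extremal LTL probabilities in finite MDPs are computable \cite{BK08}. All initial positions too far from $\Lambda$ to reach it in $T$ moves give the same MDP. We can list the other positions in $X_0$ and decide whether a distant one exists, so finitely many MDPs suffice.
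\end{proof}

\section{Related Work}\label{sec:rel}

Belief programs are due to Belle and Levesque \cite{BL15}. The verification problem and the coffee robot, with its separate real and believed models, come from Liu and Lakemeyer \cite{LL22}; see also the journal version \cite{LL25}. The decision procedure of \cite{LL22} allows more general domains than ours but bounds the horizon. G\"urtler and Kaminski \cite{GK25} study reasoning about programs with explicit belief states. We know of no earlier decision procedure for unbounded properties of belief programs with noisy motion and sensing on an infinite lattice.

Reachability values cannot be approximated even for finite POMDPs \cite{MHC03}. They can be approximated for multi-environment MDPs \cite{BR26} and for posterior-deterministic POMDPs \cite{FGKPV26}. Those models are finite, and a known state remains known. In landmark domains every move creates new uncertainty.

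Closest to our approach are revealing POMDPs \cite{BFGHPV24,ACLS25}, whose analysis also exploits the moments at which the state becomes known. They too are finite. Our robot may never see a landmark again, a sighting need not reveal its real position, and its program tests numerical beliefs between sightings. Theorem~\ref{thm:spread} is what makes those tests manageable. The claim in the proof of Theorem~\ref{thm:nondet} adapts a standard argument for finite POMDPs \cite{BGB12,CDH10}.

Our reductions borrow three ideas from probabilistic automata: storing words as digits of probabilities \cite{R63}, storing counters as exponents \cite{F81}, and amplifying rare computations by repetition \cite{CL89}. Theorem~\ref{thm:line} shows that a single detector on the line can confine the belief well enough to support a computation.

Unsuccessful search for a moving target is a classical subject \cite{B80}, and so is survival among moving traps \cite{DGRS12}. Those works study the probability of detection or survival. Theorem~\ref{thm:spread} bounds the conditional law of the position, uniformly over all searches. Lemmas~\ref{lem:llt} and~\ref{lem:rec} use standard random walk arguments, and the second threshold in Table~\ref{tab:res} reflects P\'olya's recurrence theorem.

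\section{Conclusion}\label{sec:concl}

For landmark programs with unambiguous sightings, the question whether the robot almost surely becomes certain of its goal is undecidable on the line and decidable in every higher dimension. With ambiguous sightings and no detector, temporal probabilities can be approximated exactly from dimension three onwards.

Several questions remain. We have not bounded the complexity, and the constant $N$ produced by our proof is very large. For unambiguous domains we do not decide comparisons with probability bounds strictly between $0$ and $1$, nested $\PP$ operators, or full LTL for nondeterministic programs. We also do not know whether optimal probabilities of nondeterministic programs can be approximated for unambiguous domains in the plane.

\end{document}
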